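\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Small-Gain Proof that Gradient Descent on a Wide ReLU Network\\ Approaches the Minimum Norm Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satpathi and Srikant proved that gradient descent on a wide ReLU network with one hidden layer converges to a point near the minimum norm interpolant of the linearized network. Their argument combines a global convergence theorem, matrix perturbation bounds and two Lyapunov functions. We give a short, self-contained proof. It uses Markov's inequality three times and then a single small-gain inequality for the sum of the residuals, which yields both the convergence of the weights and the location of their limit. In discrete time the proof also improves the error from $m^{-1/8}$ to $m^{-1/4}$, where $m$ is the width, while allowing a smaller width and a larger step size.
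\end{abstract}

\section{Introduction}

A network with many more weights than training points can fit its data in infinitely many ways, and the training algorithm decides which fit is returned. For a linear model the outcome is classical: gradient descent (GD) returns the interpolant nearest to its starting point. A wide network with random initial weights is close to its linearization \cite{jacot,du}, so one expects it to make nearly the same choice. Satpathi and Srikant \cite{ss} proved this for one hidden ReLU layer, with explicit bounds in continuous and discrete time. The purpose of this paper is to give a simpler proof of both bounds.

We start from the observation that a decay rate for the training error is not needed. The weights move by at most a multiple of the \emph{accumulated residual}, the sum over time of the norms of the residuals. While this number is bounded, all but a few neurons are exactly linear. The accumulated gap between the true and the linearized residuals is then a small multiple of the accumulated residual. This one inequality keeps the accumulated residual bounded, and it also bounds the distance between the two trajectories.

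\subsection{Related work}
\begin{itemize}
\item \textbf{Convergence for ReLU networks:} Li and Liang \cite{li} observed that most activation patterns do not change during training. Du, Zhai, P\'oczos and Singh \cite{du} proved geometric decay of the squared loss by controlling a time-varying Gram matrix. From \cite{du} we take the idea of confining each neuron to a small ball, and of using the bounded Gaussian density to count the neurons that can switch there. We do not use their theorem.

\item \textbf{Implicit regularization:} The proof in \cite{ss} takes the theorem of \cite{du} as an input. It then splits the error along the column space of the initial Jacobian and its complement, and studies a Lyapunov function for each part. Arora et al.\ \cite{arora} also start from \cite{du}, and sum a perturbed residual recursion to estimate the distance from initialization. Oymak and Soltanolkotabi \cite{os} bound the length of the GD path for nonlinear least squares.

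\item \textbf{Comparison with the linearized dynamics:} Running GD on the linearized model next to the true one is a standard device. See \cite{chizat,lee,oymak,bmr} for smooth models and \cite{ks} for ReLU networks. The closest argument to ours is that of Heckel and Soltanolkotabi \cite[Theorem 4]{hs}. They assume that the Jacobian varies little on a Euclidean ball, and bound the gaps between the residuals and between the weights at each iteration. Our induction carries only one scalar bound, on a sum over time, and the estimates it needs are proved here in a few lines.

\item \textbf{Small-gain arguments:} Bounding a signal in a feedback loop by showing that the loop has gain less than one is the method of Zames \cite{zames}. To our knowledge, its use to merge the convergence proof and the comparison into one estimate is new for this problem.
\end{itemize}

\section{Problem Statement and Contribution}

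For $x\in\R^d$, put $\tilde x=(x,1)$. The network is
\[
f(x,w)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j^\top\tilde x),\qquad \sigma(z)=\max(z,0),
\]
where the signs $a_j$ are fixed and $w=(w_1,\dots,w_m)\in\R^{m(d+1)}$ is trained. Given data $(x_i,y_i)_{i=1}^n$, write $Y=(y_i)_i$ and $F(w)=(f(x_i,w))_i$. The residual is $r=F(w)-Y$. With $J(w)=\nabla F(w)$, an $m(d+1)\times n$ matrix, GD moves in the direction $-J(w)r$.

Let $A=J(w(0))$. The linearized network and its minimum norm solution are
\[
F_L(w)=F(w(0))+A^\top(w-w(0)),\qquad
w_L^*=\arg\min\{\|w-w(0)\|:F_L(w)=Y\}.
\]
The constants $C_y$ and $c$ below are defined in Section \ref{sec:assump}, and $\delta\in(0,1)$. The main theorem of \cite[Section 4]{ss} says the following. If $m=\Omega\big((dn)^{10}C_y^6/(c^{10}\delta^6)\big)$ and the step size is $\eta=O\big(c/(dn)^2\big)$, then with probability greater than $1-\delta$ the iterates converge and, for all $k\ge0$,
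\begin{equation}\label{eq:ssd}
\|w(k)-w_L^*\|\le\Big(1-\frac{c\eta}2\Big)^{k/2}\|w(0)-w_L^*\|
+O\Big(\frac{(dnC_y)^{3/2}}{c^{3/2}\delta^{3/2}m^{1/8}}\Big).
\end{equation}
Its continuous-time form \cite[Section 3]{ss} assumes $m=\Omega\big(n^6d^4C_y^2/(c^4\delta^3)\big)$ and gives, with the same probability,
\begin{equation}\label{eq:ssc}
\|w(t)-w_L^*\|\le e^{-ct/2}\|w(0)-w_L^*\|
+O\Big(\frac{(dn)^{5/2}C_y^{3/2}}{c^{5/2}\delta^{3/2}m^{1/4}}\Big).
\end{equation}
Our contribution has two parts.
\begin{itemize}
\item We prove \eqref{eq:ssd} and \eqref{eq:ssc} from first principles. The proof needs no separate convergence theorem, time-varying Gram matrix, averaged Jacobian, projection or exponential concentration inequality.
\item Both time settings get the same width condition and the same error bound, namely
\begin{equation}\label{eq:m0}
m\ge m_0:=\frac{2^{16}\,n^2N^4C_y^2}{c^4\delta^3},\qquad
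\varepsilon:=\frac{200\sqrt n\,N^2C_y^{3/2}}{c^2\,\delta^{5/4}\,m^{1/4}},
\qquad\text{where } N:=n(d+1).
\end{equation}
In discrete time, any step size $\eta\le1/N$ is allowed.
\end{itemize}
Section \ref{sec:cont} treats continuous time and explains the idea, and Section \ref{sec:disc} treats discrete time. The appendices contain the full proofs. A reader interested only in \eqref{eq:ssd} can go from Section \ref{sec:disc} to Appendices \ref{app:prob} and \ref{app:disc}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $X$ be the matrix with rows $\tilde x_i^\top$. Neuron $j$ contributes
\[
F_j(w)=\frac{a_j}{\sqrt m}\,\sigma(Xw_j),\qquad
J_j(w)=\frac{a_j}{\sqrt m}\,X^\top\operatorname{diag}\big(\sigma'(Xw_j)\big).
\]
Thus $F=\sum_jF_j$, and $J$ is the stack of the blocks $J_j$. Any value in $[0,1]$ may be used for $\sigma'(0)$, and it may change from one use to the next. Put
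\[
A_j=J_j(w(0)),\qquad G=A^\top A=\sum_jA_j^\top A_j,\qquad H=\E\, G,
\]
where the expectation is over the initialization. If $G$ is invertible, then $w_L^*=w(0)-AG^{-1}r(0)$. Hence $w(0)-w_L^*$ lies in the column space of $A$, on which $AA^\top$ has the same eigenvalues as $G$.

\subsection{Assumptions}\label{sec:assump}
The assumptions are those of \cite{ss}.
\begin{itemize}
\item We have $\|x_i\|=\sqrt d$ and $|y_i|\le C_y$ for all $i$. We take $C_y\ge1$, as is implicit in \cite{ss}, where the initial residual is bounded by a multiple of $C_y$.
\item The inputs $x_i$ are pairwise non-parallel.
\end{itemize}
Since $\|X\|_F^2=N$, $\sigma$ is $1$-Lipschitz and $0\le\sigma'\le1$, we have for all $w,w'$
\begin{equation}\label{eq:basic}
\|F_j(w)-F_j(w')\|\le\sqrt{\tfrac Nm}\,\|w_j-w_j'\|,\qquad
\|J_j(w)\|_F\le\sqrt{\tfrac Nm},\qquad
\|J_j(w)-A_j\|_F\le\sqrt{\tfrac Nm}.
\end{equation}
In particular, $\|J(w)\|\le\sqrt N$ and $G\preceq NI$. The second assumption is used only in the following fact from \cite[Theorem 3.1]{du}, whose proof we include in Appendix \ref{app:psd}.

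\begin{lemma}\label{lem:psd}
The matrix $H$ is positive definite.
\end{lemma}

Throughout, $c$ is any positive number with $H\succeq cI$, and $\lambda:=c/2$. Since $c\le H_{11}=(d+1)/2$,
\begin{equation}\label{eq:nc}
n\le N/c\qquad\text{and}\qquad N\le 2dn.
\end{equation}

\section{Continuous-Time Gradient Descent Algorithm}\label{sec:cont}
The algorithm is as follows.
\begin{itemize}
\item Draw $w_j(0)\sim\mathcal N(0,I_{d+1})$ and uniform signs $a_j\in\{-1,1\}$, all independently.
\item Follow $\dot w=-J(w)r$. A solution is a locally absolutely continuous path on $[0,\infty)$ that satisfies this equation almost everywhere.
\end{itemize}

\subsection{The linearized flow}
Let $v(0)=w(0)$ and $\dot v=-As$, where $s=F_L(v)-Y$. Then $s(0)=r(0)$ and $\dot s=-Gs$. If $G\succeq\lambda I$, then $s=A^\top(v-w_L^*)$, so $\frac d{dt}(v-w_L^*)=-AA^\top(v-w_L^*)$. Therefore
\begin{equation}\label{eq:linc}
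\|s(t)\|\le e^{-\lambda t}\|r(0)\|,\qquad
\|v(t)-w_L^*\|\le e^{-\lambda t}\|w(0)-w_L^*\|.
\end{equation}

\subsection{Bound on $\|w-w_L^*\|$}

\begin{theorem}\label{thm:cont}
Let $m\ge m_0$. With probability greater than $1-\delta$, every solution satisfies $\|w(t)-v(t)\|\le\varepsilon$ and
\[
\|w(t)-w_L^*\|\le e^{-ct/2}\|w(0)-w_L^*\|+\varepsilon\qquad\text{for all }t\ge0.
\]
Moreover, $w(t)$ converges to a point $w^*$ with $F(w^*)=Y$.
\end{theorem}

This implies \eqref{eq:ssc}. Indeed, \eqref{eq:nc} gives $m_0=O\big(n^6d^4C_y^2/(c^4\delta^3)\big)$ and
\begin{equation}\label{eq:eps}
\varepsilon\le200\,(N/c)^{5/2}(C_y/\delta)^{3/2}m^{-1/4}.
\end{equation}

\noindent\textbf{Proof Idea:} Let $S/2$ be a bound on $\int_0^\infty\|s\|$. As long as $\int_0^t\|r\|\le S$, each neuron moves by $O(m^{-1/2})$. All neurons outside a fixed set, containing a fraction $O(m^{-1/2})$ of them, are then exactly linear. So $r$ obeys the same stable linear equation as $s$, up to an input of size $O(m^{-1/2})\|r\|$. This gives
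\[
\int_0^t\|r-s\|\le\theta\int_0^t\|r\|,\qquad\theta=O(m^{-1/2}).
\]
Once $\theta\le1/2$, the triangle inequality shows that $\int_0^t\|r\|$ never reaches $S$. The same two integrals bound $\|w-v\|$. The full proof is in Appendix \ref{app:cont}.

\section{Discrete-Time Gradient Descent Algorithm}\label{sec:disc}
The discrete algorithm differs only in its update.
\begin{itemize}
\item Draw $w(0)$ and the signs as before, and fix a step size $0<\eta\le1/N$.
\item For $k=0,1,\dots$, set $w(k+1)=w(k)-\eta J(w(k))\,r(k)$.
\end{itemize}
The linearized iterates are $v(0)=w(0)$ and $v(k+1)=v(k)-\eta As(k)$, where $s=F_L(v)-Y$. They satisfy $s(0)=r(0)$ and $s(k+1)=(I-\eta G)s(k)$. If $G\succeq\lambda I$, then $\|I-\eta G\|\le1-\eta\lambda$ and $v(k)-w_L^*=(I-\eta AA^\top)^k(w(0)-w_L^*)$. Therefore
\begin{equation}\label{eq:lind}
\|s(k)\|\le(1-\eta\lambda)^k\|r(0)\|,\qquad
\|v(k)-w_L^*\|\le(1-\eta\lambda)^k\|w(0)-w_L^*\|.
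\end{equation}

\subsection{Bound on $\|w-w_L^*\|$ for Gradient Descent}

\begin{theorem}\label{thm:disc}
Let $m\ge m_0$ and $0<\eta\le1/N$. With probability greater than $1-\delta$, we have $\|w(k)-v(k)\|\le\varepsilon$ and
\[
\|w(k)-w_L^*\|\le\Big(1-\frac{c\eta}2\Big)^{k}\|w(0)-w_L^*\|+\varepsilon\qquad\text{for all }k\ge0.
\]
Moreover, $w(k)$ converges to a point $w^*$ with $F(w^*)=Y$.
\end{theorem}

The proof, in Appendix \ref{app:disc}, replaces integrals by sums. To recover \eqref{eq:ssd}, suppose that $m\ge2^{16}(N/c)^{10}(C_y/\delta)^6$ and $\eta\le c/N^2$. These are the hypotheses of \cite{ss} with explicit constants. By \eqref{eq:nc}, they imply $m\ge m_0$, $\eta\le1/N$ and $m^{1/8}\ge N/c$. Then \eqref{eq:eps} gives
\[
\varepsilon\le200\Big(\frac{NC_y}{c\delta}\Big)^{3/2}m^{-1/8}.
\]
Since also $(1-c\eta/2)^k\le(1-c\eta/2)^{k/2}$, the bound \eqref{eq:ssd} follows.

\section{Conclusions}
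That GD converges on a wide ReLU network, and that it converges near the minimum norm solution, follow from the same inequality for the accumulated residual. The proof uses only two properties of the activation: it is Lipschitz, and it is linear away from one point. Because we estimate norms rather than their squares, no second-order term in the step size arises, and discrete time costs nothing in the width or in the error.

\appendix

\section{Proof of Theorem \ref{thm:cont}}\label{app:cont}

\subsection{Probability conditions}\label{app:prob}
This subsection concerns only the initialization and serves both theorems. Define
\[
S=\frac{8C_y}{c}\sqrt{\frac N\delta},\qquad
R=S\sqrt{\frac Nm},\qquad
p=\frac{4nR}{\delta},\qquad
\theta=\frac{2pN}{\lambda}.
\]
These will bound the accumulated residual, the movement of one neuron, the fraction of exceptional neurons, and the gain. Substitution gives $\theta=128\,nN^2C_y/(c^2\delta^{3/2}\sqrt m)$. Hence, for $m\ge m_0$,
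\begin{equation}\label{eq:const}
p\le\theta\le\tfrac12,\qquad
\big(\sqrt{pN}+\theta\sqrt N\big)S\le2S\sqrt{N\theta}\le\varepsilon.
\end{equation}
The exceptional neurons are
\[
B=\big\{j:\ |w_j(0)^\top\tilde x_i|\le R\sqrt{d+1}\ \text{ for some } i\big\}.
\]

\begin{lemma}\label{lem:prob}
If $m\ge m_0$, then with probability greater than $1-\delta$,
\[
G\succeq\lambda I,\qquad\|r(0)\|\le\lambda S/2,\qquad|B|\le pm.
\]
\end{lemma}

\begin{proof}
Each condition fails with probability at most $\delta/4$, by Markov's inequality and the following bounds.
\begin{itemize}
\item The matrices $A_j^\top A_j$ are independent and have Frobenius norm at most $N/m$. So $\E\|G-H\|_F^2\le N^2/m\le\delta\lambda^2/4$, and $\|G-H\|_F\le\lambda$ implies $G\succeq\lambda I$.
\item The signs are independent and centered, so $\E\|r(0)\|^2=\|Y\|^2+N/2\le NC_y^2=(\delta/4)(\lambda S/2)^2$.
\item Each $w_j(0)^\top\tilde x_i/\sqrt{d+1}$ is a standard Gaussian, whose density is below $1/2$. So $\E|B|\le mnR=(\delta/4)pm$.\qedhere
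\end{itemize}
\end{proof}

From now on we fix an initialization satisfying these three conditions. Let
\[
W=\{w:\|w_j-w_j(0)\|\le R\text{ for all }j\}.
\]
If $w\in W$ and $j\notin B$, then $w_j^\top\tilde x_i$ has the same nonzero sign as $w_j(0)^\top\tilde x_i$ for every $i$. So these neurons are exactly linear:
\begin{equation}\label{eq:exact}
F_j(w)=A_j^\top w_j\quad\text{and}\quad J_j(w)=A_j\qquad(w\in W,\ j\notin B).
\end{equation}
At most $pm$ blocks of $J(w)-A$ are therefore nonzero, and \eqref{eq:basic} gives
\begin{equation}\label{eq:jac}
\|J(w)-A\|\le\sqrt{pN}\qquad(w\in W).
\end{equation}

\subsection{Bound on the accumulated residual}
Suppose that $\int_0^\tau\|r\|\le S$. Since $\|\dot w_j\|\le\sqrt{N/m}\,\|r\|$, the path stays in $W$ on $[0,\tau]$. Each $F_j(w(t))$ is absolutely continuous there, and almost everywhere
\[
\xi:=\dot r+Gr=\sum_j\Big[\frac d{dt}F_j(w(t))+A_j^\top A_jr\Big].
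\]
For $j\notin B$ the bracket vanishes by \eqref{eq:exact}. For $j\in B$, each of its two terms has norm at most $(N/m)\|r\|$ by \eqref{eq:basic}. Thus $\|\xi\|\le2pN\|r\|=\lambda\theta\|r\|$. Variation of constants gives
\[
\|r(t)-s(t)\|=\Big\|\int_0^te^{-G(t-u)}\xi(u)\,du\Big\|
\le\theta\int_0^t\lambda e^{-\lambda(t-u)}\|r(u)\|\,du.
\]
Integrating over $t\in[0,\tau]$, we obtain
\begin{equation}\label{eq:gainc}
\int_0^\tau\|r-s\|\le\theta\int_0^\tau\|r\|\le\theta S.
\end{equation}
By \eqref{eq:linc} and Lemma \ref{lem:prob}, $\int_0^\tau\|s\|<S/2$. Hence $\int_0^\tau\|r\|<S/2+\theta S\le S$. The continuous function $\tau\mapsto\int_0^\tau\|r\|$ starts at $0$ and, as just shown, cannot equal $S$. So it stays below $S$, the path stays in $W$, and \eqref{eq:gainc} holds for all $\tau$.

\subsection{Convergence of $w$}
We have $\dot w-\dot v=-(J(w)-A)r-A(r-s)$. By \eqref{eq:jac}, \eqref{eq:gainc} and \eqref{eq:const},
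\[
\|w(t)-v(t)\|\le\sqrt{pN}\,S+\sqrt N\,\theta S\le\varepsilon.
\]
Adding \eqref{eq:linc} gives the bound on $\|w(t)-w_L^*\|$. The path has length at most $\sqrt N\,S$, so it has a limit $w^*$. Since $\|r\|$ is integrable and $r(t)\to F(w^*)-Y$, we get $F(w^*)=Y$.\qed

\section{Proof of Lemma \ref{lem:psd}}\label{app:psd}
We follow the discontinuity argument of \cite{du}. For $u\in\R^n$ and $g\sim\mathcal N(0,I_{d+1})$,
\[
u^\top Hu=\E\|\psi(g)\|^2,\qquad\psi(g)=\sum_iu_i\,\sigma'(g^\top\tilde x_i)\,\tilde x_i.
\]
Suppose that $u_i\ne0$. The hyperplanes $\tilde x_1^\perp,\dots,\tilde x_n^\perp$ are distinct, so some point of $\tilde x_i^\perp$ lies on none of the others. In a small ball around that point, $\psi$ is constant on each side of $\tilde x_i^\perp$, and the two constants differ by $u_i\tilde x_i\neq0$. So $\psi$ is nonzero on a nonempty open set, and $u^\top Hu>0$.\qed

\section{Proof of Theorem \ref{thm:disc}}\label{app:disc}
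We use the constants and the initialization fixed in Appendix \ref{app:prob}.

\subsection{Bound on the accumulated residual}
We show by induction on $k$ that
\begin{equation}\label{eq:ind}
\eta\sum_{l<k}\|r(l)\|\le S.
\end{equation}
This is clear for $k=0$; assume it for some $k$. At step $l$, each neuron moves by at most $\eta\sqrt{N/m}\,\|r(l)\|$, so $w(0),\dots,w(k)\in W$. For $l<k$, write
\[
r(l+1)-(I-\eta G)r(l)=\sum_j\Big[F_j(w(l+1))-F_j(w(l))+\eta A_j^\top A_jr(l)\Big].
\]
For $j\notin B$ the bracket vanishes by \eqref{eq:exact}. For $j\in B$ it has norm at most $2\eta(N/m)\|r(l)\|$ by \eqref{eq:basic}. So the sum has norm at most $2\eta pN\|r(l)\|=\eta\lambda\theta\|r(l)\|$. Since $s(l+1)=(I-\eta G)s(l)$, the gap $e_l=\|r(l)-s(l)\|$ satisfies
\[
e_0=0,\qquad e_{l+1}\le(1-\eta\lambda)e_l+\eta\lambda\theta\|r(l)\|\quad(l<k).
\]
Summing over $l<k$ gives $e_k+\eta\lambda\sum_{l<k}e_l\le\lambda\theta S$. As $\eta\lambda\le1$, it follows that
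\begin{equation}\label{eq:gaind}
\eta\sum_{l\le k}\|r(l)-s(l)\|\le\theta S.
\end{equation}
By \eqref{eq:lind} and Lemma \ref{lem:prob}, $\eta\sum_l\|s(l)\|\le\|r(0)\|/\lambda\le S/2$. Therefore $\eta\sum_{l\le k}\|r(l)\|\le S/2+\theta S\le S$, which is \eqref{eq:ind} for $k+1$. Thus all iterates lie in $W$, and \eqref{eq:ind} and \eqref{eq:gaind} hold for every $k$.

\subsection{Putting it all together}
Subtracting the two updates gives
\[
w(k)-v(k)=-\eta\sum_{l<k}\Big[\big(J(w(l))-A\big)r(l)+A\big(r(l)-s(l)\big)\Big].
\]
By \eqref{eq:jac}, \eqref{eq:ind}, \eqref{eq:gaind} and \eqref{eq:const}, this has norm at most $\sqrt{pN}\,S+\sqrt N\,\theta S\le\varepsilon$. Adding \eqref{eq:lind} gives the bound on $\|w(k)-w_L^*\|$. Finally, \eqref{eq:ind} shows that $\sum_k\|w(k+1)-w(k)\|\le\sqrt N\,S$ and that $r(k)\to0$. So $w(k)$ converges to a point $w^*$ with $F(w^*)=Y$.\qed

\end{document}
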